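# Randomized multigrid methods for dissipative schemes and non-potential variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the steady state of a nonlinear explicit scheme with a bounded stencil. The scheme is assumed to be dissipative: one step lowers the squared Euclidean distance to the steady state by a fixed multiple of the scaled $H^1$ energy of the error. No potential, smoothness or maximum principle is required. We introduce two randomized multilevel algorithms which use only nodal values of the scheme on the finest mesh. On uniformly refined meshes with $N$ nodes, they converge globally in mean square, at a rate independent of the number of levels. The expected cost of a cycle is $O(N)$ for one of them in dimension $d\ge3$, and $O(N\log^2N)$ for the other in dimension two.

We also determine how many nodal evaluations any method needs when the number of unknowns per node is unrestricted. The number per digit has the order of the trace of the inverse dissipation matrix, that is, $N^2$, $N\log N$ and $N$ for $d=1$, $d=2$ and $d\ge3$.

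The results apply to quasi-variational inequalities with pointwise convex constraints and globally Lipschitz operators, under the usual existence and uniqueness condition. A monotone first-order term with bounded mesh Péclet number may be added. They also apply to implicit, strictly entropy stable schemes for periodic hyperbolic systems with constraints. For nonlinear fluxes, we assume bounded derivatives and restrict the time step in terms of the Lipschitz constant of the discrete solution.

## 1. Introduction

Multigrid methods for obstacle problems go back to Brandt and Cryer [4] and Mandel [16]; see the survey [12]. Global rates for constraint decomposition methods were obtained by Tai [22]. Such estimates rely on the decrease of an energy, and they deteriorate with the number $J$ of levels. For monotone multigrid, the constant which governs the global estimate of [25] has exact order $J^2$ in two dimensions and $h^{-2/3}$ in three.

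Less is known when there is no energy. Badea [1] considered the quasi-variational inequality

$$u\in K:\qquad \langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K,$$

where $F'$ is strongly monotone with constant $\alpha$ and $T$ is Lipschitz continuous with constant $c_T$. The problem is well posed if $c_T<\alpha$, but the convergence condition for his multigrid algorithms bounds the number of levels. Bueler and Farrell [5] proposed a multilevel method for more general inequalities and supported it by experiments. Graph algorithms solve symmetric scalar obstacle problems [6] and linear systems with directed Laplacians [7] in almost linear time, using the sign structure of the matrix. For nonlinear hyperbolic systems, the multigrid acceleration of explicit schemes has long been used in practice [14], but we know of no general global complexity bound for it.

In this paper we treat non-potential problems through a single property of the explicit scheme $v\mapsto Sv$ whose steady state $u$ is sought:

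$$|Sv-u|^2\le|v-u|^2-(v-u)\cdot D(v-u).$$

Here $D$ is a positive definite matrix, typically a discrete Laplacian. Our results are the following.

1. For every $D$ with $0<D\le I/2$, the smallest relative mean square error that can be guaranteed after $t$ nodal evaluations of $S$, uniformly in the number of unknowns per node, lies between $\exp(-5t/\operatorname{tr}D^{-1})$ and $\exp(-t/\operatorname{tr}D^{-1})$ (Theorem 2.1).
2. If $D$ is the scaled $H^1$ matrix of a uniformly refined mesh and $S$ has a bounded stencil, the optimal order is attained by multilevel algorithms. For $d\ge3$, the whole expected arithmetic cost is $O(N)$ per digit (Theorem 3.1).
3. The inequality of [1], with global constants, is covered for every $c_T<\alpha$ and any number of levels. We allow vector unknowns, arbitrary pointwise convex constraints and a monotone first-order operator of norm up to order $1/h$ (Corollary 2). Implicit schemes for symmetric hyperbolic systems with monotone constraints are covered as well. So are nonlinear fluxes, under a time step restriction determined by the Lipschitz constant of the discrete solution (Corollary 3).

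The algorithms use neither coarse operators nor coarse convex sets. A coarse level only receives the fine residual at randomly chosen nodes, and the dissipation of the scheme compensates for the sampling error.

Several ingredients are known. Algorithm 1 is a nonlinear version of a randomized projection step [20, 11], and its implementation resembles that of [15]. Random subspace corrections are studied in [13], and random coordinate iterations for nonexpansive maps in [8]. Tsitsiklis and Van Roy [23] used an $L^2$ contraction to prove the convergence of sampled updates for optimal stopping. Our preconditioner is that of [3]. The lower bound uses a chain construction in the manner of [18], with a threshold as in [24].

Section 2 contains the abstract upper and lower bounds. The multilevel algorithms are analyzed in Section 3 and applied in Section 4. Throughout, an arithmetic operation on real numbers, or the drawing of a uniform random number, has unit cost.

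## 2. Abstract convergence results

Let $X=(\mathbb R^q)^N$, with Euclidean product $v\cdot w$ and norm $|v|$. The value of $v$ at node $i$ is $v_i\in\mathbb R^q$. Scalar $N\times N$ matrices act on each of the $q$ components, and $\delta_i$ is the $i$th unit vector of $\mathbb R^N$. For a symmetric positive definite matrix $D$, we write $|v|_D^2=v\cdot Dv$. We consider maps $S:X\to X$ which satisfy the following condition.

**Assumption 1.** There exists $u\in X$ such that

$$|Sv-u|^2\le|v-u|^2-|v-u|_D^2\quad\text{for all }v\in X.\tag{1}$$

Then $u$ is the unique fixed point of $S$. Condition (1) compares $v$ only with the solution, so $S$ need not be nonexpansive.

**Proposition 1.** *Let Assumption 1 hold, and let $G$ be symmetric positive definite with $D\ge\kappa G^{-1}$, $\kappa>0$. Let $H_1,H_2,\dots$ be independent copies of a random $N\times N$ matrix $H$, taking finitely many values, such that for some $\eta>0$*

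$$\mathbb EH=\eta G,\qquad \mathbb E|Hr|_{G^{-1}}^2\le\eta|r|^2\quad\text{for all }r\in X.\tag{2}$$

*Then, for any $v^0\in X$, the iterates $v^t=v^{t-1}+H_t(Sv^{t-1}-v^{t-1})$ satisfy*

$$\mathbb E|v^t-u|_{G^{-1}}^2\le \exp(-\eta\kappa t)\,|v^0-u|_{G^{-1}}^2.\tag{3}$$

*Proof.* Fix $v$ and write $e=v-u$, $r=Sv-v$. Condition (1) reads $2r\cdot e+|r|^2\le-|e|_D^2$. By (2),

$$\mathbb E|e+Hr|_{G^{-1}}^2\le|e|_{G^{-1}}^2+\eta\,(2r\cdot e+|r|^2)\le(1-\eta\kappa)|e|_{G^{-1}}^2.$$

We apply this conditionally on $v^{t-1}$ and iterate. ∎

By a *nodal evaluation* we mean the computation of $(Sv)_i$ for one $v$ and one $i$. The first algorithm uses one evaluation per step.

**Algorithm 1.** Given $v$, choose a node $i$ with probability $G_{ii}/\operatorname{tr}G$, and set

$$v_l\leftarrow v_l+\frac{G_{li}}{G_{ii}}\,(Sv-v)_i\quad\text{simultaneously for }l=1,\dots,N.$$

Thus $v_i$ is replaced by $(Sv)_i$, and the correction is extended to the other nodes with the least $G^{-1}$ norm. Here $H=G\delta_i\delta_i^T/G_{ii}$ and $|Hr|_{G^{-1}}^2=|r_i|^2/G_{ii}$. Hence (2) holds with

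$$\eta=1/\operatorname{tr}G.\tag{4}$$

We now compare this algorithm with all others. A *method* knows $D$ and $q$, makes at most $t$ adaptively chosen nodal evaluations, and returns some $v\in X$. It may be randomized, and its other computations are free. We define

$$\mathcal E_t(D)=\sup_q\ \inf_{\text{methods}}\ \sup_S\ \frac{\mathbb E|v-u|_D^2}{|u|_D^2},$$

where $S$ runs over the maps which satisfy Assumption 1 with $u\ne0$.

**Theorem 2.1.** *Let $0<D\le I/2$ and $\tau=\operatorname{tr}D^{-1}$. For every integer $t\ge0$,*

$$\exp(-5t/\tau)\le\mathcal E_t(D)\le \exp(-t/\tau).\tag{5}$$

*The upper bound is achieved by Algorithm 1 with $G=D^{-1}$. The lower bound already holds for the schemes*

$$(Sv)_i=(I+B_i)^{-1}\big((v-Dv)_i\big),\tag{6}$$

*where the $B_i$ are maximal monotone operators in $\mathbb R^q$.*

**Remark 1.** The fixed point of (6) solves $0\in(Du)_i+B_i(u_i)$ for all $i$. Such a scheme satisfies Assumption 1, because resolvents are nonexpansive and $(I-D)^2\le I-D$.

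*Proof of Theorem 2.1.* The upper bound follows from (3) and (4) with $\kappa=1$ and $v^0=0$. We prove the lower bound in three steps.

*Step 1. A random family of problems.* Let

$$g_i=(D^{-1})_{ii}\ge2,\qquad \lambda_i=\frac{g_i-1}{g_i+1},\qquad p_i=\frac{g_i}{\tau}.$$

Fix integers $n>m\ge t$ and a number $\zeta>0$. We take $\mathbb R^q=E_1\oplus\dots\oplus E_N$ with $E_i=\mathbb R^n$. Independently for each $i$, we choose a uniformly distributed sequence $b_{i0},\dots,b_{im}$ of distinct coordinate vectors of $E_i$. Let $\pi$ be the projection onto the ball of radius $\sqrt{m+1}$ about the origin, and define

$$\Phi_i(z)=b_{i0}+\sum_{k=0}^{m-1}(b_{ik}\cdot\pi z-\zeta)_+\,b_{i,k+1},\qquad z\in E_i.\tag{7}$$

This map is nonexpansive. The equation $z=\lambda_i\Phi_i(z)$ has the solution

$$z_i=\sum_{k=0}^ma_{ik}b_{ik},\qquad a_{i0}=\lambda_i,\quad a_{i,k+1}=\lambda_i(a_{ik}-\zeta)_+,$$

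since $0\le a_{ik}\le1$ gives $\pi z_i=z_i$.

For a scale $\sigma_i>0$, let $Q_i:\mathbb R^q\to\mathbb R^q$ act as the identity on the blocks $E_l$, $l\ne i$, and as

$$x\mapsto\tfrac12\big(x+\sigma_i\Phi_i(x/\sigma_i)\big)$$

on $E_i$. The map $2Q_i-I$ is nonexpansive and everywhere defined. By Minty's theorem [17], this is equivalent to $Q_i=(I+B_i)^{-1}$ with $B_i$ maximal monotone. We use these operators in (6).

Put $y_i=\sigma_iz_i/(g_i-1)$. We claim that the $E_i$ component of the fixed point is $u^{(i)}=(D^{-1}\delta_i)\,y_i$. Indeed, $(I-D)u^{(i)}$ agrees with $u^{(i)}$ away from node $i$. At node $i$ it equals $\sigma_iz_i$, which $Q_i$ maps to

$$\tfrac12(1+\lambda_i^{-1})\sigma_iz_i=g_iy_i=u^{(i)}_i.$$

We choose $\sigma_i$ so that $|u^{(i)}|_D^2=g_i|y_i|^2=p_i$. This choice does not depend on the random vectors. Then $|u|_D=1$, and the component of $u$ along $b_{ik}$ has squared $D$ norm

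$$p_i\,a_{ik}^2\Big/\sum_{l=0}^ma_{il}^2.\tag{8}$$

*Step 2. Each evaluation reveals one vector.* The estimates below are uniform in the method. We may therefore fix its random choices and suppose it deterministic.

An evaluation at node $i$ amounts to one evaluation of $\Phi_i$. Consider a modified run in which the $s$th evaluation of $\Phi_i$ discloses $b_{i,s-1}$ and is answered by (7) with the sum restricted to $k\le s-2$. In this run, every query is a function of the vectors already disclosed. Conditionally on these, each undisclosed vector is uniformly distributed over at least $n-m$ coordinate vectors.

The modified answer to a query $z$ is wrong only if $b_{ik}\cdot\pi z>\zeta$ for a vector $b_{ik}$ which was undisclosed when $z$ was chosen. At most $(m+1)/\zeta^2$ coordinates of $\pi z$ exceed $\zeta$. The true and modified runs therefore coincide outside an event of probability at most

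$$\frac{t(m+1)^2}{\zeta^2(n-m)}.\tag{9}$$

Let $v$ be the output of the modified run. Let $u'$ and $v'$ be the components of $u$ and $v$ along the vectors which remain undisclosed.

If $|v|_D>2$, then $|v-u|_D^2\ge1\ge|u'|_D^2$. If $|v|_D\le2$, then

$$\min\{1,|v-u|_D^2\}\ge|u'|_D^2-2|v'|_D,$$

and the conditional expectation of $|v'|_D^2$ is at most $4(m+1)/(n-m)$. Together with (9), this shows that the expected squared error of the true run is at least

$$\mathbb E|u'|_D^2-o(1)\qquad(n\to\infty),\tag{10}$$

uniformly in the method.

*Step 3. The undisclosed part.* Let $t_i$ be the number of evaluations at node $i$ in the modified run. By (8),

$$|u'|_D^2=\sum_ip_i\,\frac{\sum_{k=t_i}^ma_{ik}^2}{\sum_{k=0}^ma_{ik}^2}.$$

As $\zeta\to0$ and then $m\to\infty$, the quotient tends to $\lambda_i^{2t_i}$, uniformly for $0\le t_i\le t$.

For $g\ge2$ we have $g\log\frac{g+1}{g-1}\le2\log3<5/2$. Thus $\lambda_i^2\ge \exp(-5/g_i)$, and Jensen's inequality gives

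$$\sum_ip_i\lambda_i^{2t_i}\ge\exp\Big(-5\sum_i\frac{p_it_i}{g_i}\Big)\ge \exp(-5t/\tau).$$

The worst error over the family is at least the average error. Letting $n\to\infty$, $\zeta\to0$ and $m\to\infty$, in this order, in (10) proves the lower bound. ∎

## 3. Multilevel and multigrid methods

Let $\Omega$ be a bounded Lipschitz polyhedron in $\mathbb R^d$ or a flat torus. Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be the shape regular simplicial meshes obtained by uniform dyadic refinement of a fixed mesh $\mathcal T_0$. We write

$$h=2^{-J},\qquad s_j=2^{J-j}.$$

The mesh $\mathcal T_j$ has $N_j\simeq2^{jd}$ nodes, with scalar nodal basis functions $\varphi_{ja}$. The nodes of $\mathcal T_J$ are $x_1,\dots,x_N$.

Let $V_j$ be the space of continuous piecewise linear $\mathbb R^q$-valued functions on $\mathcal T_j$, without boundary conditions. We identify $V_J$ with $X$. The norms of $L^2$ and $H^1$ are $\|\cdot\|_0$ and $\|\cdot\|_1$. Unless otherwise stated, $c$, $C$ and the constants in $\simeq$ depend only on $\mathcal T_0$. In particular, they do not depend on $J$ or $q$.

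For $v\in V_J$ we have

$$\|v\|_0^2\simeq h^d|v|^2,\qquad h^{2-d}\|v\|_1^2\le C|v|^2.\tag{11}$$

We also use the classical multilevel norm equivalence [2, 19]

$$\|v\|_1^2\simeq\min\Big\{\sum_{j=0}^J4^j\|w_j\|_0^2:\ v=\sum_jw_j,\ w_j\in V_j\Big\}.\tag{12}$$

**Assumption 2.** There exist $u\in V_J$ and $\gamma>0$ such that

$$|Sv-u|^2\le|v-u|^2-\gamma h^{2-d}\|v-u\|_1^2\quad\text{for all }v\in V_J.\tag{13}$$

Moreover, $(Sv)_i$ can be computed in at most $W\ge q$ operations from the values of $v$ on a prescribed stencil of bounded size.

For the iteration $v\leftarrow Sv$, condition (13) guarantees only a factor $1-c\gamma h^2$ per sweep.

Let $P_j=(\varphi_{ja}(x_i))_{i,a}$ be the prolongation matrix. Its entries are nonnegative and its rows sum to one. Let $M_j$ be the diagonal matrix of its column sums,

$$m_{ja}=\sum_i\varphi_{ja}(x_i)\simeq s_j^d.$$

From now on, we use Algorithm 1 with

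$$G=\sum_{j=0}^Js_j^2P_jM_j^{-1}P_j^T.\tag{14}$$

The second algorithm corrects a whole level at a time. Its parameters are

$$\theta_j=\tfrac14s_j^{-1/2},\qquad \eta^{-1}=\sum_{j=0}^Js_j^2/\theta_j.\tag{15}$$

**Algorithm 2.** Given $v$, one step is as follows.

- Choose a level $j$ with probability $\eta s_j^2/\theta_j$.
- For each node $a$ of this level, choose a fine node $i(a)$, taking the value $i$ with probability $\varphi_{ja}(x_i)/m_{ja}$.
- Compute the residuals at these nodes and set

$$v\leftarrow v+\theta_j\sum_a(Sv-v)_{i(a)}\,\varphi_{ja}.$$

For either algorithm, a *cycle* consists of $\lceil1/\eta\rceil$ steps, with $\eta$ given by (4) or (15), respectively.

**Theorem 3.1.** *Let Assumption 2 hold. For any $v^0\in V_J$, the approximation $v^{(n)}$ obtained after $n$ cycles of either algorithm satisfies*

$$\mathbb E\|v^{(n)}-u\|_1^2\le C\exp(-c\gamma n)\,\|v^0-u\|_1^2.\tag{16}$$

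*If $d\ge3$, a cycle of Algorithm 2 has expected cost $O(WN)$. If $d=2$, a cycle of Algorithm 1 uses $O(N\log N)$ nodal evaluations and $O(WN\log^2N)$ operations. The constants in these costs depend only on $\mathcal T_0$ and the stencil size.*

*Proof.* *Step 1. The preconditioner.* The term $j=J$ in (14) is the identity, so $G$ is positive definite. We have

$$|v|_{G^{-1}}^2=\min\Big\{\sum_js_j^{-2}|z_j|_{M_j}^2:\ v=\sum_jP_jz_j\Big\},\tag{17}$$

since the Lagrange conditions give the minimizer $z_j=s_j^2M_j^{-1}P_j^TG^{-1}v$. Also,

$$s_j^{-2}|z_j|_{M_j}^2\simeq s_j^{d-2}|z_j|^2\simeq h^{2-d}4^j\|P_jz_j\|_0^2.$$

It follows from (12) that

$$|v|_{G^{-1}}^2\simeq h^{2-d}\|v\|_1^2.\tag{18}$$

Thus (13) is Assumption 1 with a matrix $D\simeq\gamma G^{-1}$. Finally, $\sum_i\varphi_{ja}(x_i)^2\simeq m_{ja}$ gives

$$\operatorname{tr}G\simeq\sum_js_j^2N_j\simeq\tau_d(N):=\begin{cases}N^2,&d=1,\\ N\log N,&d=2,\\ N,&d\ge3.\end{cases}\tag{19}$$

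*Step 2. Convergence.* We verify (2) for Algorithm 2. Given the level $j$ and a vector $r$, let $z_a=r_{i(a)}$, so that $Hr=\theta_jP_jz$. Averaging over the sampled nodes gives

$$\mathbb Ez=M_j^{-1}P_j^Tr,\qquad \mathbb E|z|_{M_j}^2=\sum_a\sum_i\varphi_{ja}(x_i)|r_i|^2=|r|^2.$$

Averaging the first identity over the levels gives $\mathbb EH=\eta G$. By (17) and the second identity,

$$\mathbb E|Hr|_{G^{-1}}^2\le\sum_j\frac{\eta s_j^2}{\theta_j}\,\frac{\theta_j^2}{s_j^2}\,|r|^2=\eta\Big(\sum_j\theta_j\Big)|r|^2\le\eta|r|^2.$$

Proposition 1 therefore applies to both algorithms with $\kappa=c\gamma$. In view of (18), this proves (16).

*Step 3. Cost.* We store the iterate as $v=\sum_lP_lz_l$, starting with $z_J=v^0$. The value at a fine node is found by following the ancestors of a simplex containing it and updating the barycentric coordinates. This costs $O(q)$ per level.

A step of Algorithm 1 changes at most $d+1$ nodal coefficients on each level. The node is sampled by binary search. The step therefore costs $O(W+qJ)$, and (19) gives the assertion for $d=2$.

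Consider a step of Algorithm 2 on level $j$. The level is selected by scanning from level $0$, at cost $O(j+1)$. We first sum the contributions of the levels $0,\dots,j$ on $\mathcal T_j$, by successive prolongations, at cost $O(qN_j)$. Each value of $v$ at a fine node is then available at cost $O(q(J-j+1))$.

To sample $i(a)$, we pass through the finer levels. From a node $a$ of level $l$, we move to a node $a'$ of level $l+1$ with probability

$$\varphi_{la}(a')\,m_{l+1,a'}/m_{la}.$$

Only boundedly many of these numbers are nonzero. The relation $\varphi_{la}=\sum_{a'}\varphi_{la}(a')\varphi_{l+1,a'}$ shows that they sum to one and that the final node has the required distribution.

The step thus costs $O(WN_j(J-j+1))$. The expected number of visits to level $j$ in a cycle is at most $8s_j^{5/2}$. With $k=J-j$, the expected cost of a cycle is

$$O\Big(WN\sum_{k\ge0}(k+1)2^{(5/2-d)k}\Big)=O(WN)\quad\text{for }d\ge3.$$

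The numbers $m_{ja}$ are computed once, by successive restrictions, at cost $O(N)$. The numbers $G_{ii}$, needed only in Algorithm 1, cost $O(NJ)$. Assembling the final iterate costs $O(qN)$. ∎

By (11), the matrix $D$ in Step 1 satisfies $D\le I/2$ when $\gamma\le\gamma_*$, for some $\gamma_*>0$ depending only on $\mathcal T_0$. It is sparse, so the schemes (6) have bounded stencils. Since $\operatorname{tr}D^{-1}\simeq\gamma^{-1}\tau_d(N)$, Theorems 2.1 and 3.1 give the following result.

**Corollary 1.** *Let $0<\gamma\le\gamma_*$ and $0<\varepsilon\le1/2$. The number of nodal evaluations needed to guarantee $\mathbb E\|v-u\|_1^2\le\varepsilon\|u\|_1^2$, for all $q$ and all schemes satisfying (13), has the exact order*

$$\gamma^{-1}\tau_d(N)\log(1/\varepsilon).$$

*This order is attained by Algorithm 1 with (14).*

For this class, a linear number of evaluations per digit therefore suffices exactly when $d\ge3$. These are the dimensions in which the random walk is transient: $N^{-1}\operatorname{tr}D^{-1}$ is the average diagonal value of a discrete Green function.

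## 4. Quasi-variational inequalities and hyperbolic systems

We first give a criterion for (13). Let $\Gamma$ be any set of fine nodes, possibly empty, and let $V=\{v\in V_J:v_i=0\text{ for }i\in\Gamma\}$. Let $\Pi:V_J\to V$ set the values on $\Gamma$ to zero. Given $R:V\to V$ and maximal monotone operators $B_i$ in $\mathbb R^q$, we consider

$$u\in V:\qquad 0\in R(u)_i+B_i(u_i),\quad i\notin\Gamma.\tag{20}$$

For $\omega>0$, the associated explicit scheme is

$$(Sv)_i=(I+\omega B_i)^{-1}\big(v_i-\omega R(\Pi v)_i\big)\quad(i\notin\Gamma),\qquad (Sv)_i=0\quad(i\in\Gamma).\tag{21}$$

**Proposition 2.** *Let $u$ solve (20). Suppose that, for some $a,\omega>0$ and all $v\in V$,*

$$(R(v)-R(u))\cdot(v-u)\ge\max\big\{a h^{2-d}\|v-u\|_1^2,\ \omega|R(v)-R(u)|^2\big\}.\tag{22}$$

*Then (21) satisfies (13) with $\gamma=c\min\{a\omega,1\}$.*

*Proof.* For $v\in V_J$, let $e=v-u$ and $\rho=R(\Pi v)-R(u)$. Since $Su=u$ and the resolvents are nonexpansive,

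$$\begin{aligned}|Sv-u|^2&\le|\Pi e-\omega\rho|^2\le|\Pi e|^2-\omega\rho\cdot\Pi e\\&\le|e|^2-|e-\Pi e|^2-a\omega h^{2-d}\|\Pi e\|_1^2.\end{aligned}$$

We apply (11) to $e-\Pi e$ and use the triangle inequality. ∎

**Quasi-variational inequalities.** Let

$$K=\{v\in V:\ v_i\in K_i\text{ for }i\notin\Gamma\},$$

where the $K_i\subset\mathbb R^q$ are nonempty, closed and convex. We equip $V$ with the $H^1$ norm and make the following hypotheses on the whole of $V$.

- $F'$ is strongly monotone with constant $\alpha$ and Lipschitz continuous with constant $\beta$.
- $T:V\to V'$ is Lipschitz continuous with constant $c_T<\alpha$.
- The bilinear form $b$ satisfies

$$b(v,v)\ge0,\qquad |b(v,w)|\le\Lambda h^{-1}\|v\|_1\|w\|_0.\tag{23}$$

By strong monotonicity, there is a unique solution of

$$u\in K:\qquad\langle F'(u)+T(u),v-u\rangle+b(u,v-u)\ge0\quad\text{for all }v\in K.\tag{24}$$

The inequality of [1] corresponds to $b=0$. With homogeneous Dirichlet conditions, (23) holds for

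$$b(v,w)=\int_\Omega\sum_kA_k\partial_kv\cdot w$$

if the matrices $A_k(x)$ are symmetric, $\sum_k\partial_kA_k=0$, and $\sum_k|A_k|^2\le\Lambda^2/h^2$. Thus $\Lambda/\alpha$ is a mesh Péclet number. It stays bounded, however small the physical diffusion, when artificial diffusion of order $h$ is used.

Problem (24) has the form (20), with $B_i$ the normal cone of $K_i$ and

$$R(v)\cdot w=h^{2-d}\big(\langle F'(v)+T(v),w\rangle+b(v,w)\big),\qquad w\in V.$$

Scheme (21) is then the projected Richardson iteration.

**Corollary 2.** *Under the above hypotheses, the scheme with $\omega=c(\alpha-c_T)/(\beta+\Lambda)^2$ satisfies (13) with*

$$\gamma\simeq\Big(\frac{\alpha-c_T}{\beta+\Lambda}\Big)^2.$$

*Consequently, (16) holds for any number of levels and any sets $K_i$. If $R$ has a bounded stencil, and its nodal values and the projections onto the $K_i$ have bounded cost, then for fixed $q$ a cycle costs $O(N)$ in expectation for $d\ge3$ (Algorithm 2) and $O(N\log^2N)$ for $d=2$ (Algorithm 1).*

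*Proof.* For $v\in V$, put $e=v-u$ and $\rho=R(v)-R(u)$. Then $\rho\cdot e\ge(\alpha-c_T)h^{2-d}\|e\|_1^2$. Since $c_T<\alpha\le\beta$, (11) and (23) give

$$|\rho\cdot w|\le C(\beta+\Lambda)h^{1-d/2}\|e\|_1|w|\quad\text{for all }w\in V.$$

Hence (22) holds with $a=\alpha-c_T$ and the stated $\omega$. We apply Proposition 2 and Theorem 3.1. ∎

**Remark 2.** A nonlocal $T$ can be frozen, as in the fourth algorithm of [1]. The map which sends $w$ to the solution of (24) with $T(w)$ in place of $T(u)$ is a contraction with constant $\vartheta=c_T/\alpha$. Starting from $w$, we run enough cycles on this frozen problem to reduce its root mean square error by the factor $(1-\vartheta)/4$. When $\Gamma$ is empty, the result lies in $V$, and its root mean square distance to $u$ is at most $\frac12(1+\vartheta)\|w-u\|_1$. In that case each restart needs one evaluation of $T$, and the rate is again independent of $J$.

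**Hyperbolic systems.** Let $\Omega$ be a torus made of unit cubes, with the Freudenthal triangulation, and let $\Gamma$ be empty. The nodes form a Cartesian grid of spacing $h$. We denote by $i\pm k$ the neighbours of $i$ in direction $k$. Consider a system written in entropy variables,

$$\partial_tU(u)+\sum_{k=1}^d\partial_kf_k(u)+B(x,u)\ni0,\qquad f_k=\nabla\psi_k.$$

One implicit finite volume step reads

$$\frac{U(u_i)-U_i^{\rm old}}{\Delta t}+\frac1h\sum_k\big(g_k(u_i,u_{i+k})-g_k(u_{i-k},u_i)\big)+B_i(u_i)\ni0.\tag{25}$$

We make the following hypotheses, with global constants $\mu>0$, $L$ and $L'$.

- $U$ is strongly monotone with constant $\mu$ and Lipschitz continuous with constant $L$. The $B_i$ are maximal monotone.
- The derivative of $g_k$ is bounded by $L$ and is Lipschitz continuous with constant $L'$.
- The fluxes are consistent and strictly entropy stable in the sense of Tadmor [21]:

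$$g_k(y,y)=f_k(y),\qquad (z-y)\cdot g_k(y,z)\le\psi_k(z)-\psi_k(y)-\mu|z-y|^2.\tag{26}$$

For instance, (26) holds for the Lax–Friedrichs flux $\frac12(f_k(y)+f_k(z))-\nu(z-y)$ if $\nu\ge\mu+\operatorname{Lip}f_k$. We multiply (25) by $h$ to put it in the form (20).

**Corollary 3.** *Under these hypotheses, let $h\le\Delta t\le1/h$, and let $u$ be a solution of (25) such that*

$$L'\,\Delta t\,\max_{i,k}\frac{|u_{i+k}-u_i|}{h}\le\frac{\mu}{12d}.\tag{27}$$

*Then $u$ is the only solution, and (21) satisfies (13) with $\omega,\gamma>0$ depending only on $\mathcal T_0$, $\mu$ and $L$. In particular, Theorem 3.1 applies from every initial guess, uniformly in $h$, $\Delta t$ and the $B_i$. Here $W$ includes the cost of evaluating $U$, the fluxes and one resolvent.*

*Proof.* We use a discrete form of the relative entropy argument of [9]. Let

$$e=v-u,\qquad\rho=R(v)-R(u),\qquad\epsilon=h/\Delta t\in[h^2,1],\qquad\xi=\max_{i,k}|u_{i+k}-u_i|.$$

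Condition (27) says that $L'\xi\le\mu\epsilon/(12d)$. We set

$$E(e)=\sum_{i,k}|e_{i+k}-e_i|^2+\epsilon|e|^2\ \ge\ c\,h^{2-d}\|e\|_1^2.\tag{28}$$

Fix $k$. For $z,y\in\mathbb R^{2q}$, let $\Theta(z,y)=g_k(z+y)-g_k(z)$. Then

$$|\Theta(z,y)-\Theta(z',y')|\le L|y-y'|+L'|z-z'|\,|y|.\tag{29}$$

For $w,x\in\mathbb R^q$, let $\Psi(w,x)=\psi_k(w+x)-\psi_k(w)-f_k(w)\cdot x$. The matrix $f_k'$ is symmetric and has Lipschitz constant at most $2L'$. Therefore

$$|\nabla_w\Psi(w,x)|=|f_k(w+x)-f_k(w)-f_k'(w)x|\le L'|x|^2.\tag{30}$$

Write $y_i=(e_i,e_{i+k})$ and $\Theta_i=\Theta((u_i,u_{i+k}),y_i)$. Applying (26) to the states $u_i+e_i$ and $u_i+e_{i+k}$, we obtain

$$(e_{i+k}-e_i)\cdot\Theta((u_i,u_i),y_i)\le\Psi(u_i,e_{i+k})-\Psi(u_i,e_i)-\mu|e_{i+k}-e_i|^2.$$

By (29) and (30), it follows that

$$(e_{i+k}-e_i)\cdot\Theta_i\le\Psi(u_{i+k},e_{i+k})-\Psi(u_i,e_i)-\mu|e_{i+k}-e_i|^2+3L'\xi|y_i|^2.$$

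The contribution of direction $k$ to $\rho_i$ is $\Theta_i-\Theta_{i-k}$. We sum by parts over the torus, where the terms in $\Psi$ cancel. Adding the directions and the term in $U$ gives

$$\rho\cdot e\ge\mu E(e)-6dL'\xi|e|^2\ge\tfrac12\mu E(e).\tag{31}$$

On the other hand, (29) gives

$$|\Theta_i-\Theta_{i-k}|\le L|y_i-y_{i-k}|+\sqrt2\,L'\xi|y_i|.$$

Since $\mu\le L$ and $\epsilon\le1$, we get $|\rho|^2\le CL^2E(e)$. Together with (28) and (31), this proves (22) with $a=c\mu$ and $\omega=c\mu/L^2$, and Proposition 2 applies. Every solution of (25) is a fixed point of $S$, so uniqueness follows from (13). ∎

If the numerical fluxes are linear, then $L'=0$ and (27) is void. A solution then exists by strong monotonicity. Corollary 3 thus covers periodic symmetric hyperbolic systems with constant coefficients and arbitrary pointwise convex constraints [10], such as perfect plasticity in velocity and stress variables, with no regularity assumption on the solution.

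For nonlinear fluxes, (27) allows time steps independent of $h$ as long as the discrete solution is uniformly Lipschitz continuous. The iterates may be arbitrarily rough. The corollary does not cover large time steps in the presence of shocks.

We close with three comments on the scope of the results. First, the iterates need not satisfy the constraints, which is why our constants are global, whereas those of [1] may depend on a bound for the iterates. One final application of (21) gives an admissible vector without increasing the Euclidean error. Second, the lower bound uses a large number of unknowns per node and monotone relations which need not have a potential. It does not exclude faster methods for particular classes in one or two dimensions. Third, the results are complexity estimates, and we have not tested the size of their constants numerically.

## References

1. L. Badea, Multigrid methods for some quasi-variational inequalities, *Discrete Contin. Dyn. Syst. Ser. S* 6 (2013).
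2. F. Bornemann and H. Yserentant, A basic norm equivalence for the theory of multilevel methods, *Numer. Math.* 64 (1993).
3. J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel preconditioners, *Math. Comp.* 55 (1990).
4. A. Brandt and C. W. Cryer, Multigrid algorithms for the solution of linear complementarity problems arising from free boundary problems, *SIAM J. Sci. Statist. Comput.* 4 (1983).
5. E. Bueler and P. E. Farrell, A full approximation scheme multilevel method for nonlinear variational inequalities, arXiv:2308.06888.
6. L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629.
7. M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, arXiv:1611.00755.
8. P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015).
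9. C. M. Dafermos, The second law of thermodynamics and stability, *Arch. Rational Mech. Anal.* 70 (1979).
10. B. Després, F. Lagoutière and N. Seguin, Weak solutions to Friedrichs systems with convex constraints, *Nonlinearity* 24 (2011).
11. R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015).
12. C. Gräser and R. Kornhuber, Multigrid methods for obstacle problems, *J. Comput. Math.* 27 (2009).
13. M. Griebel and P. Oswald, Greedy and randomized versions of the multiplicative Schwarz method, *Linear Algebra Appl.* 437 (2012).
14. A. Jameson, Solution of the Euler equations for two dimensional transonic flow by a multigrid method, *Appl. Math. Comput.* 13 (1983).
15. J. A. Kelner, L. Orecchia, A. Sidford and Z. A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, *Proc. STOC* (2013).
16. J. Mandel, A multilevel iterative method for symmetric, positive definite linear complementarity problems, *Appl. Math. Optim.* 11 (1984).
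17. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).
18. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
19. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.
20. T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).
21. E. Tadmor, The numerical viscosity of entropy stable schemes for systems of conservation laws. I, *Math. Comp.* 49 (1987).
22. X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, *Numer. Math.* 93 (2003).
23. J. N. Tsitsiklis and B. Van Roy, Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives, *IEEE Trans. Automat. Control* 44 (1999).
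24. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.* 29 (2016).
25. *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.
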